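# Stacking bootstrap refits of one wrong model can be minimax optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le and Clarke argued that an interpretable model should be enlarged by purely statistical operations, and that prediction error is smallest at an intermediate level of interpretability. We prove a form of this thesis for signed combinations of bootstrap refits of a single model. Take a Poisson, probit, logistic, or complementary log-log regression, possibly wrong, with bounded data and nondegenerate design and noise. Stack its refits on held-out data with a ridge penalty $n^{-b}$, where $1\le b\le n^{1/\max(d,2)}/\log^2n$, and clip to the range of the response. For the first two models, the worst-case integrated mean-squared error over $s$-Hölder functions of $d$ variables has exact order $b^{-2s}+b^d/n$. For the other two, the upper bound has an extra $\log n$ in the second term. If $2s+d>2$, choosing $b$ by validation attains the minimax rate, up to a logarithm for the last two models, and returns the fitted model itself with high probability when it is correct. We also show that the very large weights this requires are unavoidable. For general regular analytic models, we show that unpenalized leave-one-out stacking of between $\log^4n$ and $n/\log^4n$ refits converges, under a nondegeneracy condition, to the best predictor in the span of the model and its first two parameter derivatives.

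**KEYWORDS**

bootstrap, interpretability, minimax rate, model misspecification, stacking

## 1 | INTRODUCTION

An analyst who fits an interpretable model usually knows that it is somewhat wrong. There are two familiar responses. One is to add terms, which requires knowledge that may be unavailable. The other is to add a nonparametric component, which has no connection with the model.

Le and Clarke [12] proposed keeping only the modeling that can be defended and enlarging it by statistical operations. One of their devices, taken from [11], is to refit a predictor on bootstrap samples and stack the refits with weights of either sign. They argued from examples that error is a roughly convex function of interpretability, with its minimum in the interior. They also noted that the nonlinearity of stacking kept them from finding the error of their multivariate stacked predictors.

Their stacks all contain a kernel smoother, so one cannot tell how much of the gain comes from the statistical operations. Our question is what happens when the smoother is removed. How much of the bias of a wrong model can be eliminated using only bootstrap refits of that same model?

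The natural guess is none. The refits lie within $O(\sqrt{\log n/n})$ of one parameter value, so bagging and every other convex average converge to the same wrong function. Nevertheless, for four standard generalized linear models (GLMs) with bounded, nondegenerate data, signed weights fitted on held-out data remove all of the bias. They do so at the minimax rate over Hölder classes with $2s+d>2$, up to a logarithm for two of the four links. Each component of the predictor is an interpretable model that fits almost as well as the original. The uninterpretable part is the cancellation among the weights. Measuring it by their size gives the tradeoff curve that Le and Clarke anticipated, with upper and lower bounds.

Stacking is due to Wolpert [23] and Breiman [2], and Ting and Witten [22] applied it to bagged models. Its theory compares a stack with its components or with their best combination; see Le and Clarke [13] and Chen et al. [4]. Such comparisons do not say how good the best combination of refits is. Methods that repair a wrong model at nonparametric rates, from Mays et al. [15] to Zhu and Xiong [26], do so by bringing in a smoother.

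The mechanism behind our results has precedents elsewhere. Mhaskar [16] obtained optimal approximation by neural networks by taking divided differences in the inner weights to produce polynomials. In the flat limit of Driscoll and Fornberg [6] and Barthelmé et al. [1], kernel methods on a fixed data set become polynomial methods, with the degree in [1] set by the regularization. Spans of parameter derivatives also appear in the local mixture models of Marriott [14]. Random feature regression, as in Rahimi and Recht [18] and Rudi and Rosasco [19], samples parameters from a law chosen by the analyst.

Here nobody chooses the parameters. Their law is discrete, depends on the data, and collapses to a point, while the order of differentiation must grow like a power of $n$. Our main technical result, Lemma A.2, is that bootstrap refits support numerical differentiation of every order up to almost $\sqrt n$.

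Section 2 defines the predictors and finds their limits for general analytic models. Section 3 gives the tradeoff curve and the minimax result for GLMs. Section 4 discusses implications and limitations. The proofs are in the appendices.

## 2 | MOTIVATION

Let $Z=(X,Y)$ have law $P$, with $X\in\Omega=[-1,1]^d$ and $Y\in[0,1]$, and let $f(x)=E(Y\mid X=x)$. Write $\|\cdot\|$ for the norm of $L^2(P_X)$, $\|\cdot\|_\infty$ for the supremum on $\Omega$, and $|\cdot|$, $|\cdot|_1$ for the Euclidean and $\ell^1$ norms. The integrated mean-squared error of a predictor is $IMSE(\widehat Y)=E\|\widehat Y-f\|^2$.

The interpretable model is $m(x,\theta)$, with $\theta$ in a closed ball $\Theta\subset\mathbb R^p$. It is fitted with a loss $\ell(z,\theta)$. We call the problem *regular* if the following hold for some constant $K$.

- **(C1)** Each $m(x,\cdot)$ extends holomorphically, with modulus at most $K$, to the points of $\mathbb C^p$ within $1/K$ of $\Theta$.
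- **(C2)** Each $\ell(z,\cdot)$ and its derivatives up to order three are continuous and bounded by $K$ on $\Theta$.
- **(C3)** $R(\theta)=E\ell(Z,\theta)$ has a minimizer $\theta_*$ at least $1/K$ from the boundary of $\Theta$. Moreover, $R(\theta)-R(\theta_*)\ge|\theta-\theta_*|^2/K$ on $\Theta$ and $\mathrm{Cov}\,\nabla\ell(Z,\theta_*)\succeq I/K$.

These conditions do not require the model to be correct.

### 2.1 | Defining the predictors

Let $Z_1,\dots,Z_n$ be i.i.d. from $P$. Draw $J$ ordinary bootstrap samples, and let $W_{ji}$ be the number of times $Z_i$ appears in the $j$th. The $j$th refit $\widehat\theta_j$ minimizes $\sum_iW_{ji}\ell(Z_i,\theta)$ over $\Theta$. Setting $W_{0i}=1$ gives the original fit $\widehat\theta_0$. A stack and the size of its weights are

$$S_\alpha(x)=\sum_{j=1}^J\alpha_jm(x,\widehat\theta_j),\qquad |\alpha|_*=\sqrt J\,|\alpha|\ \ge\ |\alpha|_1 .$$

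Bagging has $|\alpha|_*=1$.

#### 2.1.1 | Leave-one-out stack

Let $\widehat\theta_{j,-i}$ be the $j$th refit after all copies of $Z_i$ are deleted. Following [12], put $\widehat Y_{\rm LOO}=S_{\widehat\alpha}$, where $\widehat\alpha$ is any minimizer over $\mathbb R^J$ of

$$\frac1n\sum_{i=1}^n\Big(Y_i-\sum_{j=1}^J\alpha_jm(X_i,\widehat\theta_{j,-i})\Big)^2. \tag{1}$$

#### 2.1.2 | Hold-out stack

Take a second, independent sample $(X_i',Y_i')$ of size $n$. For $b>0$, put $\widehat Y_b=S_{\widehat\alpha}$, where $\widehat\alpha$ minimizes

$$\frac1n\sum_{i=1}^n\big(Y_i'-S_\alpha(X_i')\big)^2+n^{-b}|\alpha|_*^2 . \tag{2}$$

For this predictor, $J$ is always any integer with $(1+b)^p\log^2n\le J\le n^p$. Comparison with $\alpha=0$ gives

$$|\widehat\alpha|_1\le|\widehat\alpha|_*\le n^{b/2}. \tag{3}$$

Thus $b$ controls how much cancellation among the refits is allowed. We use it as our index of lost interpretability.

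### 2.2 | A result for general models

For a multi-index $a$ of order $|a|$, let $m_a=\partial_\theta^am(\cdot,\theta_*)/a!$. Define

$$V_k=\mathrm{span}\{m_a:|a|\le k\},$$

and let $f_k$ be the projection of $f$ on $V_k$ in $L^2(P_X)$. Let $\varphi(z)=-\nabla^2R(\theta_*)^{-1}\nabla\ell(z,\theta_*)$ be the influence function. Then $\psi(z)=\nabla m(x,\theta_*)'\varphi(z)$ is the influence of an observation on its own prediction.

**Theorem 2.1.** *(limits of stacked refits). Suppose the problem is regular, and let $n\to\infty$.*

1. *Fix a noninteger $b>0$ and let $k=\lfloor b\rfloor$. Then $\|\widehat Y_b-f_k\|\to0$ in probability. Moreover, any weights with $|\alpha|_1\le n^{b/2}$, however chosen, satisfy $\|S_\alpha-f\|\ge\|f_k-f\|-o_P(1)$.*

2. *As $k\to\infty$, $f_k$ converges to the projection of $f$ on the closed linear span of the whole model $\{m(\cdot,\theta):\theta\in\Theta\}$.*

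3. *Suppose that neither $m(X,\theta_*)$ nor $\psi(Z)$ is almost surely zero, and that $\log^4n\le J\le n/\log^4n$. Then $\|\widehat Y_{\rm LOO}-f_2\|\to0$ in probability.*

*Proof.* See Appendix A. □

*Remark 2.1.* Since $m(\cdot,\theta_*)\in V_2$, leave-one-out stacking lowers the limiting squared error of the model by exactly $\|f_2-m(\cdot,\theta_*)\|^2$. For a log-linear model with an intercept, $V_2$ consists of the products of $m(\cdot,\theta_*)$ with quadratic polynomials. The stack therefore supplies all squares and pairwise interactions, although none of its components contains them.

*Remark 2.2.* Nonlinearity in $\theta$ is essential. If the model is linear in $\theta$, then $V_k=V_1$ for all $k\ge1$, and a stack is again a linear model.

### 2.3 | An example

Let $X$ be uniform on $[-1,1]$, and let $Y$ be Bernoulli with mean $f=1/2+(P_2+P_3)/8$, where $P_k$ is the $k$th Legendre polynomial. Fit the exponential of an affine function of $x$ by Poisson likelihood. Then $m(\cdot,\theta_*)=1/2$, and $V_k$ consists of the polynomials of degree at most $k$. The limiting squared errors, for noninteger $b$, are as follows.

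| Predictor | Limit of $\lVert\widehat Y-f\rVert^2$ |
|---|---|
| Fitted model, bagging, or $\widehat Y_b$ with $b<2$ | $3/560$ |
| $\widehat Y_{\rm LOO}$, or $\widehat Y_b$ with $2<b<3$ | $1/448$ |
| $\widehat Y_b$ with $b>3$ | $0$ |

In all three rows, every component converges to the constant $1/2$.

## 3 | COMPARING IMSEs

We now let $b$ grow with $n$. Take $p=d+1$, $\tilde x=(1,x')'$, and $m(x,\theta)=g(\eta)$ with $\eta=\theta'\tilde x$. We treat four links.

| Link | $g(\eta)$ | $\omega_n$ |
|---|---|---|
| log | $e^\eta$ | $1$ |
| probit | $\Phi(\eta)$ | $1$ |
| logit | $1/(1+e^{-\eta})$ | $\log n$ |
| complementary log-log | $1-\exp(-e^\eta)$ | $\log n$ |

The loss is $e^\eta-y\eta$ for the log link and $-y\log g(\eta)-(1-y)\log(1-g(\eta))$ for the others.

Fix $\kappa\in(0,1/4)$. Let $\mathcal P$ be the set of laws on $\Omega\times[0,1]$ with $\mathrm{Cov}(X)\succeq\kappa I$ and $\mathrm{Var}(Y\mid X)\ge\kappa$ almost surely. No density for $X$ is assumed. Take $\Theta$ to be a fixed ball about the origin, large enough in terms of $\kappa$ and $d$. Appendix B.1 shows that (C1)–(C3) then hold uniformly on $\mathcal P$.

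For $s>0$ and $M\ge1$, let $\mathcal P_s\subset\mathcal P$ consist of the laws for which $f$ has $s$-Hölder norm at most $M$ on $\Omega$. This means that, with $r=\lceil s\rceil-1$, the derivatives of $f$ up to order $r$ are bounded by $M$, and those of order $r$ are $(s-r)$-Hölder with constant $M$. The minimax IMSE over $\mathcal P_s$ is at least of order $n^{-2s/(2s+d)}$; see Stone [20].

Write $\mathrm{clip}(u)=\min\{1,\max\{0,u\}\}$ and $b_n=n^{1/\max(d,2)}/\log^2n$. The statements below hold for $n\ge n_0$. The positive constants $c$, $C$, $n_0$ depend only on the link, $d$, $\kappa$, $\Theta$, $s$, and $M$.

### 3.1 | The tradeoff curve

**Theorem 3.1.** *(weight size versus IMSE).*

1. *For $1\le b\le b_n$,*

$$c\Big(b^{-2s}+\frac{b^d}n\Big)\le\sup_{P\in\mathcal P_s}IMSE\big(\mathrm{clip}\,\widehat Y_b\big)\le C\Big(b^{-2s}+\frac{\omega_nb^d}n\Big). \tag{4}$$

2. *For every $b\ge1$ and $J\le n^p$, there is a $P\in\mathcal P_s$ under which, with probability at least $1-n^{-4}$,*

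$$\inf_{|\alpha|_1\le n^{b/2}}\|\mathrm{clip}\,S_\alpha-f\|^2\ge c\,b^{-2s}.$$

*Proof.* See Appendix B. □

*Remark 3.1.* Clause 2 covers every method of choosing weights, even one that knows $f$. A method that keeps $|\alpha|_1\le B$ can attain the minimax rate only if $\log B\ge c\,n^{1/(2s+d)}\log n$. By (3) and (4), this order also suffices for the log and probit links when $2s+d>2$.

### 3.2 | Choosing the level of interpretability

Take a third independent sample of size $n$. Among the predictors $\mathrm{clip}\,\widehat Y_b$ with $b\in\{1,2,4,\dots\}$ and $b\le b_n$, find the one with the smallest average squared error on this sample. Use it if its error is below that of $\mathrm{clip}\,m(\cdot,\widehat\theta_0)$ by more than $(\log^2n)/n$. Otherwise use $\mathrm{clip}\,m(\cdot,\widehat\theta_0)$. Call the result $\widehat Y_{\rm VAL}$. It does not depend on $s$ or $M$.

**Theorem 3.2.** *(adaptive minimax prediction).*

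1. *For every $s>0$ with $2s+d>2$,*

$$\sup_{P\in\mathcal P_s}IMSE(\widehat Y_{\rm VAL})\le C\,(\omega_n/n)^{2s/(2s+d)} .$$

2. *If $P\in\mathcal P$ and $f=m(\cdot,\theta)$ for some $\theta$, then $\widehat Y_{\rm VAL}=\mathrm{clip}\,m(\cdot,\widehat\theta_0)$ with probability at least $1-n^{-2}$, and $IMSE(\widehat Y_{\rm VAL})\le C/n$.*

*Proof.* See Appendix C. □

The condition $2s+d>2$ excludes only the case $d=1$, $s\le1/2$.

### 3.3 | Intuition behind the results

The refits differ from one another by about $n^{-1/2}$. Weights of size $n^{k/2}$ can therefore form divided differences of order $k$, and a budget of $n^{b/2}$ reaches derivatives of order about $b$. For a GLM, these behave like polynomials in $x$ of degree about $b$. This accounts for the squared bias $b^{-2s}$ and the variance $b^d/n$.

The leave-one-out criterion has no explicit penalty. However, deleting an observation moves each refit by about $1/n$, and the movement varies with the multiplicity of that observation in the resample. This acts as a penalty of order $|\alpha|^2/n^2$. Derivatives of order $k$ need $|\alpha|^2\approx n^k/J$, so they cost about $n^{k-2}/J$. When $1\ll J\ll n$, second derivatives are free and third derivatives are unaffordable.

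## 4 | DISCUSSION

Le and Clarke [12] suggested that both extremes of interpretability predict poorly. When interpretability is measured by weight size, Theorem 3.1 proves this in the worst-case sense for four standard models. Both bounds in (4) are convex in $b$, and for $2s+d>2$ their minima are interior and of smaller order than their values at either end. The optimum is as good in rate as any black box, apart from the factor $\omega_n$. Theorem 3.2 adds that this protection costs nothing in rate when the model is right.

The way the weights are fitted matters greatly. Convex weights never leave the model in the limit. Leave-one-out weights move exactly two derivatives away from it. Hold-out weights can reach its entire closed span.

There are limitations. The minimax stack has weights with about $n^{1/(2s+d)}\log n$ digits, so it needs extended precision, and Remark 3.1 shows that this cannot be avoided. We regard Theorem 3.2 as a statement about what resampling can achieve, and do not recommend it as a replacement for standard smoothers. The gains in Theorem 2.1 need only weights of polynomial size. Weight size is also just one measure of interpretability. Finally, we assume bounded data and fixed dimension, and we have not determined whether $\omega_n$ can be removed for the logit and complementary log-log links.

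## REFERENCES

1. S. Barthelmé, P.-O. Amblard, N. Tremblay, and K. Usevich, *Gaussian process regression in the flat limit*, arXiv:2201.01074.
2. L. Breiman, *Stacked regressions*, Mach. Learn. 24 (1996), 49–64.
3. Yu. Brudnyi and M. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR Izv. 7 (1973), 345–356.
4. X. Chen, J. Klusowski, and Y. S. Tan, *Error reduction from stacked regressions*, arXiv:2309.09880.
5. L. Devroye, L. Györfi, and G. Lugosi, *A probabilistic theory of pattern recognition*, Springer, New York, 1996.
6. T. Driscoll and B. Fornberg, *Interpolation in the limit of increasingly flat radial basis functions*, Comput. Math. Appl. 43 (2002), 413–422.
7. C.-G. Esseen, *On the concentration function of a sum of independent random variables*, Z. Wahrsch. Verw. Gebiete 9 (1968), 290–308.
8. J. Forster and M. Warmuth, *Relative expected instantaneous loss bounds*, J. Comput. System Sci. 64 (2002), 76–102.
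9. L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A distribution-free theory of nonparametric regression*, Springer, New York, 2002.
10. V. Koltchinskii and S. Mendelson, *Bounding the smallest singular value of a random matrix without concentration*, Int. Math. Res. Not. (2015), 12991–13008.
11. T. Le and B. Clarke, *A Bayes interpretation of stacking for M-complete and M-open settings*, Bayesian Anal. 12 (2017), 807–829.
12. T. Le and B. Clarke, *In praise of partially interpretable predictors*, Stat. Anal. Data Min. 13 (2020), 113–133.
13. T. Le and B. Clarke, *Model averaging is asymptotically better than model selection for prediction*, J. Mach. Learn. Res. 23 (2022), 1–53.
14. P. Marriott, *On the local geometry of mixture models*, Biometrika 89 (2002), 77–93.
15. J. Mays, J. Birch, and A. Starnes, *Model robust regression: Combining parametric, nonparametric and semiparametric methods*, J. Nonparametr. Statist. 13 (2001), 245–277.
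16. H. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Comput. 8 (1996), 164–177.
17. J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, *Distribution-free robust linear regression*, arXiv:2102.12919.
18. A. Rahimi and B. Recht, *Random features for large-scale kernel machines*, Adv. Neural Inf. Process. Syst. 20 (2007).
19. A. Rudi and L. Rosasco, *Generalization properties of learning with random features*, Adv. Neural Inf. Process. Syst. 30 (2017).
20. C. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist. 10 (1982), 1040–1053.
21. A. Timan, *Theory of approximation of functions of a real variable*, Pergamon, Oxford, 1963.
22. K. M. Ting and I. Witten, *Stacking bagged and dagged models*, Proc. 14th Int. Conf. Mach. Learn. (1997), 367–375.
23. D. Wolpert, *Stacked generalization*, Neural Netw. 5 (1992), 241–259.
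24. R. Wongkew, *Volumes of tubular neighbourhoods of real algebraic varieties*, Pacific J. Math. 159 (1993), 177–184.
25. Y. Yomdin, *Remez-type inequality for discrete sets*, Israel J. Math. 186 (2011), 45–60.
26. X. Zhu and S. Xiong, *Calibration for parametric regression under model misspecification*, arXiv:2612.50286.

## APPENDIX A. PROOF OF THEOREM 2.1

Throughout, $n$ is large, $\rho=\sqrt{\log n/n}$, and $\delta_j=\widehat\theta_j-\theta_*$. We write $\varphi_i=\varphi(Z_i)$ and $\psi_i=\psi(Z_i)$. Constants in A.1 and A.2 depend only on $K$, $p$, and $\Theta$.

We often use the fact that a polynomial of degree at most $L\ge1$, bounded by one on the cube $[-1,1]^p$, has coefficients of total absolute value at most $C^L$. This follows by expanding it in products of Chebyshev polynomials.

### A.1 Expansions for the refits

**Lemma A.1.** *Let $J\le n^p$. With probability at least $1-n^{-4}$, for all $0\le j\le J$ and $i\le n$, we have $W_{ji}\le C\log n$, $|\delta_j|\le C\rho$, and*

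$$\Big|\delta_j-\frac1n\sum_lW_{jl}\varphi_l\Big|\le C\rho^2,\qquad\Big|\widehat\theta_{j,-i}-\widehat\theta_j+\frac{W_{ji}\varphi_i}n\Big|\le C\rho^3. \tag{A1}$$

*Proof.* The bound on $W_{ji}$ follows from $P(W_{ji}\ge t)\le1/t!$ for integers $t$.

Let $R_j=n^{-1}\sum_lW_{jl}\ell(Z_l,\cdot)$, and let $R_{j,-i}$ omit the term $l=i$. Apply Hoeffding's inequality to the sample and then to each resample, on a $1/n$-net of $\Theta$. By (C2) and a union bound, with the stated probability every $R_j$ and its first two derivatives are uniformly within $C\rho$ of those of $R$. The same holds for $R_{j,-i}$, since the omitted term is $O(\rho^2)$.

Let $\theta$ minimize one of these criteria, say $\widetilde R$, and put $\Gamma=\nabla^2R(\theta_*)\succeq2I/K$. By (C3), $|\theta-\theta_*|\le C\rho^{1/2}$. So $\theta$ is interior, and

$$0=\nabla\widetilde R(\theta_*)+\{\Gamma+O(\rho+|\theta-\theta_*|)\}(\theta-\theta_*).$$

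Since $\nabla\widetilde R(\theta_*)=O(\rho)$, this gives $|\theta-\theta_*|\le C\rho$ and then the first part of (A1). The second part follows from

$$0=\nabla R_{j,-i}(\widehat\theta_j)+\{\Gamma+O(\rho)\}(\widehat\theta_{j,-i}-\widehat\theta_j),$$

because $\nabla R_{j,-i}(\widehat\theta_j)=-W_{ji}\nabla\ell(Z_i,\widehat\theta_j)/n=W_{ji}\{\Gamma\varphi_i+O(\rho)\}/n$. □

Define the Taylor part of a stack by

$$Q_{\alpha,L}=\sum_{|a|\le L}\Big(\sum_{j=1}^J\alpha_j\delta_j^a\Big)m_a\in V_L .$$

By (C1), $t\mapsto m(x,\theta_*+t\delta_j)$ is holomorphic and bounded by $K$ for $|t|<1/(K|\delta_j|)$. On the event of Lemma A.1, Cauchy's estimates therefore give

$$\|S_\alpha-Q_{\alpha,L}\|_\infty\le|\alpha|_1(C\rho)^{L+1}\quad\text{for all $\alpha$ and all }L\ge0. \tag{A2}$$

### A.2 Differentiating with refits

**Lemma A.2.** *Let $1\le L\le\sqrt n/\log^2n$ and $L^p\log^2n\le J\le n^p$. With probability at least $1-n^{-3}$, the event of Lemma A.1 occurs and the following holds. For every $k\le L$ and every $v=\sum_{|a|\le k}\mu_am_a$, there is an $\alpha$ with*

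$$Q_{\alpha,L}=v,\qquad|\alpha|_*\le|\mu|_1\,n^{k/2}(C\log n)^{L/2}. \tag{A3}$$

The proof uses four published inequalities. In them, $B\subset\mathbb R^p$ is a closed ball of radius $r$.

- *Brudnyi and Ganzburg* [3]. If $q$ is a polynomial of degree at most $L$ and $\Lambda\subset B$ has positive volume, then $\sup_B|q|\le(4p\,\mathrm{vol}B/\mathrm{vol}\Lambda)^L\sup_\Lambda|q|$.
- *Wongkew* [24]. For a nonzero polynomial of degree at most $D$, the points within $\varepsilon$ of its zeros in $B$ have volume at most $C_p\sum_{i=1}^p(D\varepsilon)^ir^{p-i}$.
- *Esseen* [7]. A random vector $T\in\mathbb R^p$ with characteristic function $\chi$ satisfies $\sup_yP(|T-y|\le\varepsilon)\le C_p\varepsilon^p\int_{|t|\le1/\varepsilon}|\chi(t)|\,dt$.
- *Vapnik and Chervonenkis*; see [5, Chapters 12–13]. Consider $J$ i.i.d. points and the sets $\{u>0\}$, where $u$ ranges over a linear space of dimension $V$. With probability at least $1-8(J+1)^Ve^{-J/512}$, all their empirical frequencies are within $1/4$ of their probabilities.

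Step 2 below is in the spirit of Yomdin's discrete Remez inequality [25], and Step 3 is a small-ball argument as in [10].

*Proof. Step 1: the bootstrap law is spread out at scale $\log n/\sqrt n$.* Let $P^*$ denote probability given the data, and put

$$U_j=\sqrt n(\widehat\theta_j-\widehat\theta_0),\qquad T=n^{-1/2}\sum_i(W_{1i}-1)\varphi_i,\qquad\varepsilon=C\log n/\sqrt n .$$

Use (A1) with Markov's inequality, and (C3) with Hoeffding's inequality. Outside a set of samples of probability $11n^{-4}$, they give $P^*(|U_1-T|>\varepsilon)\le1/10$ and show that the empirical covariance of the $\varphi_i$ is at least $cI$. Fix such a sample.

Under $P^*$, $\sqrt n\,T$ is a sum of $n$ i.i.d. bounded, centered vectors with covariance at least $cI$. A Taylor expansion gives $|\chi(t)|\le e^{-c|t|^2}$ for $|t|\le c\sqrt n$. Esseen's inequality then yields

$$\sup_yP^*(|T-y|\le\varepsilon)\le C\varepsilon^p. \tag{A4}$$

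By Chebyshev's inequality, there is a constant $r_0\ge\sqrt p$ with $P^*(|T|>r_0)\le1/10$. Let $B$ be the ball of radius $r_0+1$ about the origin.

*Step 2: no polynomial is small at most refits.* Let $q$ have degree at most $L$ and $\sup_B|q|=1$. For $\tau\in(0,1)$, let $\Lambda=\{u\in B:|q(u)|\le\tau^L\}$. Let $\Lambda^+$ be the set of points of $B$ within $2\varepsilon$ of $\Lambda$.

The Brudnyi–Ganzburg inequality gives $\mathrm{vol}\Lambda\le C\tau$. By the intermediate value theorem, each point of $\Lambda^+\setminus\Lambda$ is within $2\varepsilon$ of a zero in $B$ of the nonzero polynomial $q^2-\tau^{2L}$. Since $L\varepsilon\le C/\log n$, Wongkew's inequality gives $\mathrm{vol}\Lambda^+\le C\tau+C/\log n$.

Suppose that $|q(U_1)|\le\tau^L$, $|U_1-T|\le\varepsilon$, and $|T|\le r_0$. Then the ball of radius $\varepsilon$ about $T$ lies in $\Lambda^+$. By Fubini's theorem and (A4),

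$$P^*(|q(U_1)|\le\tau^L)\le\frac15+C\varepsilon^{-p}\int_{\Lambda^+}P^*(|T-y|\le\varepsilon)\,dy\le\frac15+C\tau+\frac C{\log n}.$$

Fix $\tau$ so small that this is at most $1/2$ for large $n$. The choice does not depend on $q$ or $L$.

*Step 3: from the bootstrap law to $J$ refits.* The $U_j$ are i.i.d. under $P^*$. Apply the Vapnik–Chervonenkis inequality to the polynomials of degree at most $2L$, so that $V\le(2L+1)^p$. The conditions on $J$ make the failure probability at most $n^{-4}$. Otherwise, each $q$ in Step 2 exceeds $\tau^L$ in absolute value at $J/4$ or more of the $U_j$. By homogeneity, every $q$ of degree at most $L$ then satisfies

$$\sup_B|q|\le2\tau^{-L}\Big(\frac1J\sum_{j=1}^Jq(U_j)^2\Big)^{1/2}. \tag{A5}$$

*Step 4: duality.* Work also on the event of Lemma A.1. Given $\pi(\delta)=\sum_{|a|\le L}\pi_a\delta^a$, put $q(u)=\pi(\delta_0+u/\sqrt n)$, so that $q(U_j)=\pi(\delta_j)$. The polynomial $y\mapsto q(y-\sqrt n\,\delta_0)$ has coefficients $\pi_an^{-|a|/2}$. Since $B$ contains $[-1,1]^p$ and $\sqrt n|\delta_0|\le C\sqrt{\log n}$, (A5) gives

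$$|\pi_a|\le n^{|a|/2}(C\log n)^{L/2}\Big(\frac1J\sum_j\pi(\delta_j)^2\Big)^{1/2}.$$

Hence $(\pi(\delta_j))_{j\le J}\mapsto\sum_{|a|\le k}\mu_a\pi_a$ is a well-defined linear functional on a subspace of $\mathbb R^J$. By the Riesz representation theorem, it equals $\sum_j\alpha_j\pi(\delta_j)$ for some $\alpha$ obeying the bound in (A3). Taking $\pi$ to be each monomial shows that $\sum_j\alpha_j\delta_j^a$ equals $\mu_a$ for $|a|\le k$ and zero for $k<|a|\le L$. □

### A.3 Clauses 1 and 2

Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and inner product of the sample used to fit the weights. Apply the law of large numbers to a basis of the finite-dimensional space $V_k$. Uniformly in $Q\in V_k$, with $\Delta=\|Q-f_k\|$,

$$\|Y-Q\|_n^2=\|Y-f_k\|_n^2+\Delta^2+o_P(1)(1+\Delta^2). \tag{A6}$$

Since $b<k+1$, (A2) shows that $\|S_\alpha-Q_{\alpha,k}\|_\infty=o_P(1)$ uniformly over $|\alpha|_1\le n^{b/2}$. This proves the second assertion of Clause 1. By (3), it also applies to $\widehat\alpha$.

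Apply Lemma A.2 with $v=f_k$ and $L=\max(k,1)$. The resulting weights $\alpha^\circ$ satisfy $\|S_{\alpha^\circ}-f_k\|_\infty=o_P(1)$ by (A2), and $n^{-b}|\alpha^\circ|_*^2=o_P(1)$ because $b>k$. Comparing $\widehat\alpha$ with $\alpha^\circ$ in (2) gives

$$\|Y-Q_{\widehat\alpha,k}\|_n\le\|Y-f_k\|_n+o_P(1).$$

Now (A6) gives $\|Q_{\widehat\alpha,k}-f_k\|=o_P(1)$, which proves Clause 1.

For Clause 2, let $u\in L^2(P_X)$. By (C1), $\theta\mapsto E[u(X)m(X,\theta)]$ is analytic. It vanishes on $\Theta$ exactly when all its derivatives vanish at $\theta_*$. So the model and $\bigcup_kV_k$ have the same orthogonal complement, and hence the same closed span. Clause 2 follows because the $V_k$ increase.

### A.4 Clause 3

Constants may now depend on $P$. For $\alpha\in\mathbb R^J$, write $Q_\alpha=Q_{\alpha,2}$, $\Delta=\|Q_\alpha-f_2\|$, and $t=|\alpha|/n$. Define

$$z_{\alpha,i}=\sum_j\alpha_jm(X_i,\widehat\theta_{j,-i}),\qquad\xi_i=\sum_j\alpha_j(W_{ji}-1),\qquad N_{\alpha,i}=\frac{\psi_i\xi_i}n .$$

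*Step 1: expansion.* By (A1) and (A2), uniformly in $i$ and $\alpha$,

$$z_{\alpha,i}=Q_\alpha(X_i)-N_{\alpha,i}-\frac{\psi_i}n\sum_j\alpha_j+O(|\alpha|_1\rho^3).$$

We have $Q_\alpha=(\sum_j\alpha_j)m(\cdot,\theta_*)+O(|\alpha|_1\rho)$ and $\|m(\cdot,\theta_*)\|>0$. Hence $|\sum_j\alpha_j|\le C\|Q_\alpha\|+C|\alpha|_1\rho$. Also, $J\le n/\log^4n$ gives $|\alpha|_1\rho^3\le t/\sqrt{\log n}$. So, uniformly in $\alpha$,

$$\|z_\alpha-Q_\alpha+N_\alpha\|_n=o_P(1)(1+\Delta+t),\qquad\|S_\alpha-Q_\alpha\|_\infty=o_P(1)\,t. \tag{A7}$$

*Step 2: with probability tending to one, $\|N_\alpha\|_n\ge ct$ for all $\alpha$.* Since $\psi(Z)$ is not almost surely zero, we may fix a sample in which $|\psi_i|\ge c$ for at least $cn$ indices.

Suppose first that the $W_{ji}$ are i.i.d. Poisson(1), and fix a unit vector $\alpha$. The $\xi_i$ are then i.i.d. with $E\xi_i^2=1$ and $E\xi_i^4\le4$. The Paley–Zygmund inequality gives $P(\xi_i^2\ge1/2)\ge1/16$. By Hoeffding's inequality, $n\|N_\alpha\|_n\ge c$ except with probability $e^{-cn}$.

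The bootstrap law is this Poisson law conditioned on $\sum_iW_{ji}=n$ for every $j$. That event has probability at least $(e\sqrt n)^{-J}$. So the inequality holds on an entire $n^{-3}$-net of the unit sphere, except with probability

$$(3n^3)^J(e\sqrt n)^Je^{-cn}\to0 .$$

Under the bootstrap law, $\alpha\mapsto n\|N_\alpha\|_n$ is $Cn^2$-Lipschitz. The claim follows for all unit vectors, and then for all $\alpha$ by homogeneity.

*Step 3: cross terms.* Let $u$ be a fixed bounded function of $z$. Since $\mathrm{Cov}(W_{j1},\dots,W_{jn})\preceq I$,

$$E\sum_j\Big(\sum_iu(Z_i)\psi_i(W_{ji}-1)\Big)^2\le CJn .$$

By the Cauchy–Schwarz inequality, $|\langle u,N_\alpha\rangle_n|\le O_P(\sqrt{J/n})\,t$ uniformly in $\alpha$. Apply this to $u=y-f_2(x)$ and to a basis of $V_2$. Together with (A6), (A7), and Step 2, it shows that the criterion (1) equals

$$\|Y-f_2\|_n^2+\Delta^2+\|N_\alpha\|_n^2+o_P(1)\big(1+\Delta^2+\|N_\alpha\|_n^2\big), \tag{A8}$$

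uniformly in $\alpha$.

*Step 4: a competitor.* Apply Lemma A.2 to the first $J_0=\lceil\log^4n\rceil$ refits, with $k=L=2$ and $v=f_2$. It gives weights $\alpha^\circ$, supported on those refits, with $Q_{\alpha^\circ}=f_2$ and $|\alpha^\circ|/n\le C/\log n$.

Consider the $J_0\times J_0$ matrix $G_{jl}=n^{-1}\sum_i(W_{ji}-1)(W_{li}-1)$. Its diagonal entries are at most $\max W_{ji}\le C\log n$. Its other entries have second moments at most $1/n$. So its operator norm is $O_P(\log n)$, and

$$\|N_{\alpha^\circ}\|_n^2\le C\,\alpha^{\circ\prime}G\alpha^\circ/n^2=o_P(1).$$

Comparing $\widehat\alpha$ with $\alpha^\circ$ in (A8) shows that $\Delta$ and $\|N_{\widehat\alpha}\|_n$ are $o_P(1)$ at $\widehat\alpha$. Step 2 gives $t=o_P(1)$, and (A7) gives $\|S_{\widehat\alpha}-f_2\|=o_P(1)$. □

## APPENDIX B. PROOF OF THEOREM 3.1

### B.1 Regularity of the four models

Let $P\in\mathcal P$. Since $\mathrm{Var}(Y\mid X)\le f(1-f)$, we have $\kappa\le f\le1-\kappa$ almost surely. For each of the four losses, this gives $E(\ell\mid X)\ge c|\eta|-C$. Also $E\tilde X\tilde X'\succeq cI$, so

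$$E|\eta|\ge E\eta^2/(\sqrt p\,|\theta|)\ge c|\theta| .$$

Thus $R(\theta)\ge c|\theta|-C$, while $R(0)\le C$. The minimizer of $R$ over $\mathbb R^p$ therefore lies in a ball determined by $\kappa$ and $d$. We take the radius of $\Theta$ to be at least one larger.

The derivative $\partial^2\ell/\partial\eta^2$ is continuous and positive for $y\in[0,1]$. For the three binary links, this is because $\log g$ and $\log(1-g)$ have negative second derivatives. Hence $R$ is uniformly strongly convex on $\Theta$. Next, $\partial\ell/\partial\eta$ is $g(\eta)-y$ times a positive continuous function of $\eta$. Hence $\mathrm{Cov}\,\nabla\ell(Z,\theta_*)\succeq c\kappa E\tilde X\tilde X'$.

This proves (C3). Conditions (C1) and (C2) hold because $g$ and the losses are analytic in $\eta$ on $\mathbb R$ and $\Theta$ is compact.

Below, $\eta_*=\theta_*'\tilde x$, and $\mathcal I$ is a fixed compact interval containing $\theta'\tilde x$ for all $\theta\in\Theta$ and $x\in\Omega$.

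### B.2 Stacks reproduce polynomials

**Lemma B.1.** *There is an integer $A$ with the following property. Let $b\le b_n$ and $k=\lfloor b/(10A)\rfloor\ge1$. With probability at least $1-n^{-3}$, for every polynomial $q$ of degree at most $k$ with $\|q\|_\infty\le1$, there is an $\alpha$ with*

$$\|S_\alpha-q\|_\infty\le2e^{-k},\qquad n^{-b}|\alpha|_*^2\le n^{-2}.$$

*Proof.* We first show that, for a suitable $A$ and every $k\ge1$, each such $q$ has an approximant

$$v=\sum_{|a|\le Ak}\mu_am_a,\qquad|\mu|_1\le(2k)^{Ak},\qquad\|v-q\|_\infty\le e^{-k}. \tag{B1}$$

Note that, for $l\ge|a|$, the function $x^ag^{(l)}(\eta_*)$ is a partial derivative of $m$ of order $l$ at $\theta_*$. It is obtained by differentiating $a$ times in the slopes and $l-|a|$ times in the intercept.

For the log link, multiply $qe^{\eta_*}$ by the Taylor polynomial of $e^{-\eta_*}$ of degree $Ck$ in $\eta_*$. The result is within $e^{-k}$ of $q$. It is a combination of the functions $x^ae^{\eta_*}$, $|a|\le Ck$, with coefficients of total absolute value at most $C^k$. This gives (B1).

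For the other links, put $w=g'$ and $u=g''/g'$. Direct calculation gives

$$u'=\gamma_0+\gamma_1u+\gamma_2u^2<0,$$

where $(\gamma_0,\gamma_1,\gamma_2)$ is $(-1,0,0)$ for probit, $(-\frac12,0,\frac12)$ for logit, and $(-1,1,0)$ for complementary log-log. Therefore

$$(wu^l)'=(1+l\gamma_2)\,wu^{l+1}+l\gamma_1wu^l+l\gamma_0wu^{l-1}.$$

By induction, $wu^l$ is a combination of $g',\dots,g^{(l+1)}$ with coefficients of total absolute value at most $(2l+1)^l$.

The function $u$ has a holomorphic inverse $\zeta$ near $u(\mathcal I)$. For $r\ge0$, the function $\zeta^r/w(\zeta)$ is holomorphic and bounded by $C^{r+1}$ in a fixed ellipse with foci at the ends of $u(\mathcal I)$. Let $\pi_{r,N}$ be its Chebyshev series truncated at degree $N$. The truncation error is at most $C^{r+1}e^{-cN}$ on a smaller ellipse. The coefficients of $\pi_{r,N}$ have total absolute value at most $C^{r+N+1}$.

Put $G_r=w\,\pi_{r,N}(u)/r!$. On a fixed complex neighborhood of $\mathcal I$, we have $|G_r(z)-z^r/r!|\le C^{r+1}e^{-cN}/r!$. Cauchy's estimate gives

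$$\sup_{\mathcal I}|G_r^{(r)}-1|\le C^{r+1}e^{-cN}.$$

Now replace each monomial $x^a$ of $q$ by $x^aG_r^{(r)}(\eta_*)$, where $r=\max(|a|-1,0)$. This is a combination of the functions $x^ag^{(l)}(\eta_*)$ with $|a|\le l\le N+k$. Taking $N=Ck$ makes the total error at most $e^{-k}$ and gives $|\mu|_1\le(Ck)^{Ck}$. This proves (B1).

Finally, put $k'=Ak$ and apply Lemma A.2 to $v$ with $L=10k'\le b$. For large $n$, we have $2k\le n$, $(C\log n)^{1/2}\le n^{1/20}$, and $C\rho\le n^{-2/5}$. So (A3) gives $|\alpha|_*\le n^{2k'}$. Then (A2) gives $\|S_\alpha-v\|_\infty\le n^{-2k'}\le e^{-k}$, and $n^{-b}|\alpha|_*^2\le n^{-6k'}\le n^{-2}$. □

### B.3 Degrees of freedom

Condition on refits for which the event of Lemma A.1 occurs. We claim that every $m(\cdot,\widehat\theta_j)$ is uniformly within $n^{-b/2}$ of one linear space of dimension $D\le C\omega_nb^d$.

Take $L=\lceil2b\rceil$. By (A2), each refit is within $n^{-4b/5}$ of $V_L$. For the log link, $V_L$ consists of $e^{\eta_*}$ times polynomials in $x$ of degree at most $L$. For the probit link, it is contained in the span of $g(\eta_*)$ and of $g'(\eta_*)$ times polynomials of degree at most $2L$. This proves the claim for these two links.

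For the other two, Chebyshev truncation gives a polynomial $g_N$ of degree $N\le Cb\log n$ that is within $n^{-b}$ of $g$ on a fixed complex neighborhood of $\mathcal I$. The proof of (A2) applies to $g_N(\theta'\tilde x)$. So each refit is within $n^{-b}+n^{-4b/5}\le n^{-b/2}$ of

$$\mathrm{span}\{x^a\eta_*^l:|a|\le L,\ l\le N\}.$$

Rotate coordinates so that $\eta_*$ depends only on the first. This shows that the dimension is at most $(L+N+1)(L+1)^{d-1}$, which proves the claim.

Add an independent test point to the second sample and drop the primes. Let $F$ be the $(n+1)\times J$ matrix with entries $m(X_i,\widehat\theta_j)$. Put $\lambda=n^{1-b}J$ and $H=F(F'F+\lambda I)^{-1}F'$. By the claim, $F$ is within squared Frobenius distance $(n+1)Jn^{-b}$ of a matrix of rank at most $D$. If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $F$, the Eckart–Young theorem gives

$$\mathrm{tr}\,H\le D+\lambda^{-1}\sum_{l>D}\sigma_l^2\le D+2. \tag{B2}$$

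Also, by the definition of ridge regression, for every $v\in\mathbb R^{n+1}$ and every $\alpha$,

$$|Hv-v|^2\le|F\alpha-v|^2+n^{1-b}|\alpha|_*^2. \tag{B3}$$

### B.4 The upper bound in Clause 1

We use an exchangeability argument in the manner of [8, 17]. Identify functions with their vectors of values at $X_1,\dots,X_{n+1}$, and put $\epsilon_i=Y_i-f(X_i)$. Let $\widehat y_{-i}$ be the prediction at $X_i$ from minimizing (2) over the other $n$ points. The deletion formula for ridge regression gives

$$\widehat y_{-i}-f(X_i)=\frac{(Hf-f)_i+\sum_{l\ne i}H_{il}\epsilon_l}{1-H_{ii}}. \tag{B4}$$

If $H_{ii}>1/2$, the clipped squared error is at most $1\le2H_{ii}$. Otherwise its mean given the design is at most $4(Hf-f)_i^2+H_{ii}$, because $\mathrm{Var}(\epsilon_l\mid X_l)\le1/4$ and $\sum_lH_{il}^2\le H_{ii}$. Averaging over $i$, conditionally on the refits,

$$E\|\mathrm{clip}\,\widehat Y_b-f\|^2\le\frac{4E|Hf-f|^2+2E\,\mathrm{tr}\,H}{n+1}. \tag{B5}$$

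If $b<10A$, the upper bound in (4) is trivial. Otherwise take $k$ as in Lemma B.1. Jackson's theorem [21] gives a polynomial $q$ of degree at most $k$ with $\|q-f\|_\infty\le Ck^{-s}$, and hence $\|q\|_\infty\le C$. On the event of Lemma B.1, (B3) gives

$$\frac{|Hf-f|^2}{n+1}\le C(k^{-2s}+n^{-2}).$$

Insert this and (B2) in (B5). The excluded refits contribute at most $2n^{-3}$ to the IMSE. This proves the upper bound.

### B.5 Clause 2

Let $L=\lceil4b\rceil$ and $N=2L+2$. Let $X$ be uniform on $\Omega$, and let $Y$ be Bernoulli with mean

$$f=\tfrac12+h,\qquad h(x)=c_0N^{-s}\cos(\pi Nx_1).$$

For a small constant $c_0$, this law is in $\mathcal P_s$. Since $E[h(X)\tilde X]=0$, the gradient of the convex function $R$ vanishes at $(g^{-1}(1/2),0,\dots,0)$. This point is therefore $\theta_*$, and every $v\in V_L$ is a polynomial of degree at most $L$.

The zeros of $\cos(\pi Nx_1)$ in $[-1,1]$ bound $2N-1$ consecutive intervals. Each carries a fraction $1/(2N)$ of $\int h^2dx_1$. Form $N-1$ disjoint pairs of adjacent intervals.

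Fix $v\in V_L$ and $x_2,\dots,x_d$. As a function of $x_1$, $v-1/2$ changes sign at most $L$ times. So it keeps one weak sign on at least $N-1-L=N/2$ of the pairs. On one interval of each such pair, $(v-1/2)h\le0$, and there $|\mathrm{clip}\,v-f|\ge|h|$. Integrating gives

$$\|\mathrm{clip}\,v-f\|\ge\|h\|/2\ge cb^{-s}.$$

On the event of Lemma A.1, (A2) shows that every $S_\alpha$ with $|\alpha|_1\le n^{b/2}$ is uniformly within $n^{b/2-8b/5}\le n^{-b}$ of $V_L$. Clipping is 1-Lipschitz, and $\sup_{b\ge1}b^sn^{-b}\to0$. Clause 2 follows.

### B.6 The lower bound in Clause 1

By (3) and Clause 2, the worst-case IMSE is at least $cb^{-2s}$. This suffices when $b\le n^{1/(2s+d)}$. It remains to prove a lower bound $cb^d/n$ when $n^{1/(2s+d)}<b\le b_n$.

Let $X$ be uniform, and let $Y$ be an independent fair Bernoulli variable. Condition on refits for which the events of Lemmas A.1 and B.1 occur. Fix $i=n+1$ and put $\Sigma=\sum_{l\ne i}H_{il}^2\le1$.

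Given the design, (B4) shows that $\xi=\widehat y_{-i}-1/2$ is a constant plus a Rademacher sum. It satisfies $E\xi^2\ge\Sigma/4$ and $E\xi^4\le3(E\xi^2)^2$. By the Paley–Zygmund inequality, $\xi^2\ge\Sigma/8$ with probability at least $1/12$. The clipped squared error is $\min(\xi^2,1/4)$, so

$$E\|\mathrm{clip}\,\widehat Y_b-f\|^2\ge E\Sigma/96. \tag{B6}$$

Take $k$ as in Lemma B.1, and let $\nu$ be the largest odd integer not exceeding $k/d$. Then $\phi(t)=\sin(\nu\arcsin t)/(\nu t)$ is a polynomial of degree $\nu-1$. It has $\phi(0)=1$ and $|\phi(t)|\le\min\{1,1/(\nu|t|)\}$ on $[-1,1]$. Put

$$q(x)=\prod_{r=1}^d\phi\big((x_r-X_{ir})/2\big).$$

This polynomial has degree at most $k$, and $q(X_i)=\|q\|_\infty=1$. Also $E\sum_{l\ne i}q(X_l)^2\le Cnb^{-d}$.

Lemma B.1 holds for all such polynomials simultaneously. Since $k\ge cn^{1/(2s+d)}$, (B3) gives

$$|Hq-q|^2\le4(n+1)e^{-2k}+n^{-1}\le1/16 .$$

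If $H_{ii}\le1/2$, it follows that $\sum_{l\ne i}H_{il}q(X_l)\ge1/4$. By the Cauchy–Schwarz inequality,

$$\Sigma\ge\Big(16\sum_{l\ne i}q(X_l)^2\Big)^{-1}.$$

By exchangeability and (B2), $P(H_{ii}>1/2)\le2(D+2)/(n+1)$. This tends to zero because $b\le b_n$. By Markov's inequality, $\sum_{l\ne i}q(X_l)^2\le Cnb^{-d}$ with probability at least $1/2$. Hence $E\Sigma\ge cb^d/n$, and (B6) completes the proof. □

## APPENDIX C. PROOF OF THEOREM 3.2

This is a standard hold-out argument; compare [9, Chapter 7]. Condition on the candidates, of which there are $O(\log n)$. For a candidate $u$, let $\Delta(u)=\|u-f\|^2$. Let $\widehat\Delta(u)$ be the average of $(Y-u(X))^2-(Y-f(X))^2$ over the third sample.

The summands are bounded by one and have mean $\Delta(u)$ and variance at most $4\Delta(u)$. By Bernstein's inequality, with probability at least $1-n^{-3}$, all candidates satisfy

$$|\widehat\Delta(u)-\Delta(u)|\le\tfrac12\Delta(u)+\frac{C\log n}n. \tag{C1}$$

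1. By construction, $\widehat\Delta(\widehat Y_{\rm VAL})\le\min_u\widehat\Delta(u)+(\log^2n)/n$. So, for every $b$ in the grid,

$$IMSE(\widehat Y_{\rm VAL})\le3\,IMSE(\mathrm{clip}\,\widehat Y_b)+\frac{C\log^2n}n .$$

Since $2s+d>\max(d,2)$, for large $n$ the grid contains a $b$ within a factor of two of $(n/\omega_n)^{1/(2s+d)}$. Inserting this $b$ in (4) proves Clause 1.

2. If $f=m(\cdot,\theta)$, then $\nabla R(\theta)=0$, so $\theta=\theta_*$. Let $u_0=\mathrm{clip}\,m(\cdot,\widehat\theta_0)$. On the event of Lemma A.1, $\Delta(u_0)\le C|\delta_0|^2\le C\log n/n$. The Bernstein bound above then gives $\widehat\Delta(u_0)-\widehat\Delta(u)\le C\log n/n$ for every candidate $u$. This is below the margin $(\log^2n)/n$, so $u_0$ is retained with probability at least $1-n^{-2}$. Finally, (A1) and $E\varphi(Z)=0$ give $E|\delta_0|^2\le C/n$. Hence $IMSE(\widehat Y_{\rm VAL})\le C/n$. □
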